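\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\bt}{\bm\theta}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sd}{\mathrm{sd}}

\title{Best-Subset Recovery in Generalized Linear Models: How the Response Family Determines the Minimal Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with a well-conditioned design, a support of size $s$ among $p$ predictors can be recovered once $n\beta_{\min}^2$ is a large multiple of $\log p$. The guarantee of Zhu et al.\ (2023) for splicing in generalized linear models asks for more than $s\log p$. We show that the room for improvement depends on the response family. With bounded linear predictors, the order $\log p$ is attainable on all well-conditioned designs if and only if the response has a density with finite Fisher information for location. For every family, the minimax threshold equals a one-observation bias--variance trade-off, up to logarithmic factors. When $s$ is a power of $p$, the threshold has order $(\log p)^{3-a}$ in gamma regression with shape $a<2$, and equals $s^{1-(c+o(1))/\log\log s}$, with explicit $c$, in Poisson regression. In the setting of Zhu et al., splicing already succeeds at order $s+\log p$. It cannot do better in any non-Gaussian family, and no method can do better in an integer-valued family.
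\end{abstract}

\section{Introduction}

A generalized linear model (GLM) with canonical link is built on an exponential family
\[
P_\theta(dy)=\exp\{\theta y-b(\theta)\}\,\nu(dy),\qquad \theta\in\Theta,
\]
where $\nu$ is not concentrated at one point. We observe a fixed design $X\in\R^{n\times p}$ with rows $x_i^\top$, and independent responses $y_i\sim P_{x_i^\top\beta^*}$. If $\beta^*$ has $s$ nonzero entries, best-subset selection estimates its support $\cA^*$ by solving
\begin{equation}\label{eq:bss}
\min_{\|\beta\|_0\le s} l_n(\beta),\qquad l_n(\beta)=\sum_{i=1}^n\{b(x_i^\top\beta)-y_ix_i^\top\beta\}.
\end{equation}
Recovery requires a lower bound on the \emph{signal strength} $n\min_{j\in\cA^*}|\beta_j^*|^2$. In well-conditioned linear models the critical order is $\log p$; see, for example, \cite{Wai}.

Zhu et al.\ \cite{Zhu} attack \eqref{eq:bss} by splicing, which exchanges active and inactive variables. For known $s$, their recovery guarantee (Lemma 1 and Corollary 1) restricts the design only through its sparse Gram matrices. The price is their Assumption (A5): the signal strength must dominate $s\log p\log\log n$. A later analysis of splicing \cite{SCOPE} leads to the order $s\log p$. Weaker signal conditions are known for other procedures under further design conditions, such as bounded entries or small leverages \cite{LW,LCM}. It is natural to suspect that the factor $s$ in (A5) is an artifact of the proof.

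Existing lower bounds do not settle this. The minimax bounds for estimation in \cite{AG,LC} have the same form as in the linear model. We know of no earlier information-theoretic bound above $\log p$ for support recovery when the design is well conditioned and the response variances are bounded above and below.

Another relevant line of work concerns incidental parameters. Many nuisance parameters can bias maximum likelihood \cite{NS}, and in panels with finitely many outcomes they can destroy identification \cite{Cha,DW}. For linear functionals of a mixing distribution, root-$n$ estimability is tied to unbiased estimation \cite{vdV}, and the minimax rate is dual to a bias--variance trade-off \cite{DL,PW}. We connect this theory to support recovery.

\subsection{Results and Contributions}

Consider the parameter class
\[
\cB(X,\lambda)=\{\beta:\ \|\beta\|_0=s,\ \ n\beta_j^2\ge\lambda\text{ whenever }\beta_j\ne0,\ \ X\beta\in\Theta^n\}.
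\]
Call $\lambda$ \emph{sufficient} if, for every design satisfying the sparse eigenvalue condition (C3) below, some selector returns $\cA^*$ with probability at least $1/2$ for all $\beta^*\in\cB(X,\lambda)$. The selector may know $s$ and $\lambda$ and may use unlimited computation. Let $\lambda^*=\lambda^*(n,p,s)$ be the infimum of the sufficient values. Our contributions are the following.

\begin{itemize}
\item For every family and compact $\Theta$, we determine $\lambda^*$ up to logarithmic factors (Theorem~\ref{thm:general}).
\item We prove that $\lambda^*\asymp\log p$ holds uniformly in $s$ exactly when the response has finite Fisher information for location (Theorem~\ref{thm:fisher}).
\item We evaluate $\lambda^*$ for the standard families (Theorem~\ref{thm:rates} and Table~\ref{tab}). Gamma regression has a phase transition at shape $2$.
\item Under the variance assumption of \cite{Zhu}, we lower (A5) to the order $s+\log p$ and show that this is the limit for splicing in every non-Gaussian family. For integer-valued responses, no method can remove the term $s$, even on orthogonal designs (Theorem~\ref{thm:splice}).
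\end{itemize}

\begin{table}[ht]
\centering
\caption{Order of $\lambda^*$ when $s\ge p^\alpha$ for a fixed $\alpha>0$ and $\Theta$ has length $2r$.}\label{tab}
\begin{tabular}{ll}
\toprule
Response family & $\lambda^*$\\
\midrule
Gaussian, inverse Gaussian, gamma with shape $a>2$ & $\log p$\\
Gamma with shape $a=2$ & $\log p\,\log\log p$\\
Gamma with shape $a<2$ & $(\log p)^{3-a}$\\
Poisson & $s\{\tanh(r/2)\}^{(2+o(1))\log s/\log\log s}$\\
Bernoulli, binomial & $s$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization and Notations}

Section~\ref{sec:alg} describes two selection procedures. Section~\ref{sec:theory} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} discusses their scope.

Positive constants $c,C$ depend only on the family, on $\Theta$, and on $\kappa$ in (C3). They may change from line to line, and $\asymp$ denotes equality up to such constants. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\Theta$ for the supremum norm on $\Theta$, and $\one_H$ for the indicator vector of a set $H$ of rows. For a finite signed measure $\pi$, put $P_\pi=\int P_\theta\,\pi(d\theta)$. Finally,
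\[
Z=X/\sqrt n,\qquad \gamma=\sqrt n\,\beta,\qquad \bt^*=X\beta^*,\qquad W=y-\E y .
\]

\section{Algorithms}\label{sec:alg}

\subsection{The Splicing Method}

We recall Algorithm 1 of \cite{Zhu}. Given an active set $\cA$ of size $s$, let $\hat\beta$ minimize $l_n$ among vectors supported on $\cA$. Define the sacrifices
\[
\xi_j=\partial_j^2l_n(\hat\beta)\,\hat\beta_j^2\quad(j\in\cA),\qquad
\zeta_j=\{\partial_jl_n(\hat\beta)\}^2/\partial_j^2l_n(\hat\beta)\quad(j\notin\cA).
\]
The splice of size $k$ exchanges the $k$ active variables with smallest $\xi_j$ for the $k$ inactive variables with largest $\zeta_j$, and refits. Ties are broken arbitrarily. The algorithm accepts the first $k\le k_{\max}$ that lowers the loss by more than a threshold $\tau\ge0$, and repeats until there is no such $k$.

\subsection{Selection with a Transformed Response}\label{sec:selector}

If $\E_\theta g(y)=\theta$ for all $\theta$, then the values $g(y_i)$ follow a linear model. In general a transform $g$ has a bias
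\[
B_g(\theta)=\E_\theta g(y)-\theta ,
\]
and $g(y_i)$ may have heavy tails. We correct the bias at a pilot estimate. We control the tails with Catoni's function \cite{Cat}, $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$.

Let $\Theta$ be compact and put $\Gamma=1+\sup_\Theta\E_\theta g^2$. For $\sigma\in\{-1,0,1\}^p$, the set
\[
K_\sigma=\{X\beta:\beta\in\cB(X,\lambda),\ \mathrm{sign}(\beta)=\sigma\}
\]
is compact and convex. Only patterns with $K_\sigma\ne\emptyset$ are considered.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Let $\hat\bt$ minimize $\sum_i\{b(\theta_i)-y_i\theta_i\}$ over $\bigcup_\sigma K_\sigma$.
\item For each unordered pair of distinct patterns, fix nearest points $\bm a\in K_\sigma$ and $\bm a'\in K_{\sigma'}$. With $v=(\bm a-\bm a')/\|\bm a-\bm a'\|$, $k=\|\sigma-\sigma'\|_0$ and $\eta_k=(6k\log p/\Gamma)^{1/2}$, compute
\[
T_{\sigma\sigma'}=\frac1{\eta_k}\sum_{i}\psi\{\eta_kv_ig(y_i)\}-\sum_iv_iB_g(\hat\theta_i)-\frac{v^\top(\bm a+\bm a')}2 .
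\]
\item Return the support of the pattern $\sigma$ with $T_{\sigma\sigma'}>0$ for all $\sigma'\ne\sigma$, if there is one.
\end{enumerate}

Since $T_{\sigma'\sigma}=-T_{\sigma\sigma'}$, at most one pattern qualifies.

\begin{remark}
Pairwise testing of convex hypotheses is a classical device; see \cite{GJN}. This procedure takes exponential time and serves to locate the statistical limit.
\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Assumptions}

Each result uses one of the following two conditions on the family.
\begin{enumerate}[label=(C\arabic*)]
\item $\Theta=[\theta_-,\theta_+]$ lies in the interior of $\{b<\infty\}$, and $r=(\theta_+-\theta_-)/2>0$.
\item $\Theta=\R$, and for some $c_0\in(0,1]$ we have $c_0\le b''\le 1/c_0$ and $|b'''|\le1/c_0$ on $\R$.
\end{enumerate}
Condition (C1) bounds the linear predictors and allows every family. Condition (C2) is Assumption (A1) of \cite{Zhu} on the whole line. It gives $\E e^{uW_i}\le e^{u^2/(2c_0)}$, and hence their sub-Gaussian Assumption (A2).

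The next two conditions are in force throughout.
\begin{enumerate}[label=(C\arabic*),start=3]
\item The columns of $Z$ have unit norm. For a fixed $\kappa\in(0,1)$ and all $u$ with $\|u\|_0\le2s$,
\[
(1-\kappa)\|u\|^2\le\|Zu\|^2\le(1+\kappa)\|u\|^2 .
\]
\item For a sufficiently large constant $C_0$, we have $s\ge C_0$, $p\ge2s$ and $n\ge C_0s(s+\log p)$.
\end{enumerate}
Condition (C3) corresponds to (A3) of \cite{Zhu}. Under (C1), the class $\cB(X,\lambda)$ is empty unless $n\ge cs\lambda$. The sample size in (C4) is therefore of the order needed for signals of strength $s+\log p$ to exist.

\subsection{Statistical Limits: Support Recovery}

Under (C1), let $Q=(P_{\theta_-}+P_{\theta_+})/2$. For $t>0$ define
\[
R(t)=\inf_{g\in L^2(Q)}\big\{\sd_Q(g)+\sqrt t\,\|B_g\|_\Theta\big\}^2,
\]
where $\sd_Q$ is the standard deviation under $Q$. This quantity concerns estimating $\theta$ from a single observation, with squared bias weighted $t$ times as heavily as variance. No design enters it.

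\begin{theorem}[Threshold for every family]\label{thm:general}
Under (C1),
\[
c\Big\{\log p+\sup_{1\le t\le s}R(t)\log\frac{es}{t}\Big\}
\le\lambda^*\le
C\min\big\{R(s\log^3s)\log p,\ s+\log p\big\}.
\]
In particular, $cR(s)\le\lambda^*\le CR(s)\log^3s\,\log p$. When $\lambda$ exceeds the upper bound, recovery is possible with probability at least $1-1/p$.
\end{theorem}

The logarithm in the lower bound makes it precise enough to identify the families that behave like the linear model.

\begin{theorem}[Fisher information criterion]\label{thm:fisher}
Under (C1), the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\lambda^*\le C\log p$ for all $(n,p,s)$ satisfying (C4).
\item Some $g\in L^2(Q)$ satisfies $\E_\theta g=\theta$ for all $\theta\in\Theta$.
\item The measure $\nu$ has a Lebesgue density $f$ that is absolutely continuous on every bounded interval of $\R$, and $\int(f'/f)^2\,dP_\theta<\infty$ for all $\theta\in\Theta$.
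\end{enumerate}
If they fail, then $\lambda^*/\log p\to\infty$ whenever $p\to\infty$ and $s\ge p^\alpha$ for a fixed $\alpha>0$.
\end{theorem}

Statement (iii) concerns the information for a \emph{shift of the response}. The usual information $b''(\theta)$ is always finite.

\begin{theorem}[Standard families]\label{thm:rates}
Assume (C1). In (i) and (ii), assume also that $s\ge p^\alpha$, and allow constants to depend on $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item For the gamma family with known shape $a$, the threshold $\lambda^*$ has order $\log p$ if $a>2$, order $\log p\log\log p$ if $a=2$, and order $(\log p)^{3-a}$ if $0<a<2$.
\item For the Poisson family, $\lambda^*=s\{\tanh(r/2)\}^{(2+o(1))\log s/\log\log s}$ as $s\to\infty$.
\item For every integer-valued family, $\lambda^*\ge cs^\omega$ for some constant $\omega>0$.
\item For every family with finite support, $\lambda^*\asymp s+\log p$.
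\end{enumerate}
\end{theorem}

Part (iv) is the counterpart of non-identification in discrete panels \cite{Cha,DW}, and is included to complete the list. In (i) and (ii) the mixing distributions are identifiable, and the obstruction is quantitative.

\subsection{The Limit of the Splicing Guarantee}

\begin{theorem}\label{thm:splice}
Assume (C2). In (i) and (ii), the initial set and $k_{\max}\ge1$ are arbitrary.
\begin{enumerate}[label=(\roman*)]
\item Suppose $2c_0^4(1-\kappa)>1+\kappa$, $\lambda\ge C(s+\log p)$ and $\tau\le c\lambda$. For every $\beta^*\in\cB(X,\lambda)$, splicing returns $\cA^*$ with probability at least $1-1/p$.
\item Suppose the family is not Gaussian, $\lambda=cs$ and $\tau\le\lambda$. There are $X$ and $\beta^*\in\cB(X,\lambda)$ such that, with probability tending to one as $s\to\infty$, the set $\cA^*$ is neither the output of splicing nor the support of a solution of \eqref{eq:bss}. The linear predictors can be confined to any given open interval.
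\item Suppose the family is integer-valued. Then $\lambda^*\ge c(s+\log p)$. If $s\to\infty$ and $\lambda=o(s)$, there are designs on which the worst-case success probability of every selector tends to zero. When $p\le n$, they can be taken with $X^\top X=nI$.
\end{enumerate}
\end{theorem}

The condition in (i) covers both explicit sufficient conditions in \cite{Zhu}, namely $c_0\ge0.9$, $\kappa\le0.1$ and $c_0=1$, $\kappa\le0.183$. The threshold $\tau$ is lowered along with $\lambda$. Orthogonal designs satisfy their (A3) and (A4). Thus (iii) shows that, under (A1)--(A4), no algorithm allows (A5) to be weakened to a signal strength $o(s)$.

\begin{remark}
Two nearly Gaussian families illustrate the contrast. First let $\nu(\{k\})=e^{-k^2/2}$ on $\mathbb Z$. By Poisson summation,
\[
b(\theta)=\tfrac12\theta^2+\log\Big\{1+2\sum_{k\ge1}e^{-2\pi^2k^2}\cos(2\pi k\theta)\Big\}+\text{const},
\]
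so (C2) holds with $c_0=0.999$. For $\kappa\le0.3$, splicing attains the minimax order $s+\log p$.

Next let $f(y)=e^{-y^2/2}\cosh(\epsilon y)$, so that $b(\theta)=\theta^2/2+\log\cosh(\epsilon\theta)+\text{const}$. With bounded linear predictors, the transform $g(y)=y-\epsilon\tanh(\epsilon y)$ gives recovery at order $\log p$. Yet for every $\epsilon>0$ the exact best subset needs order $s$.
\end{remark}

\subsection{A Sketch of the Proofs}

For the upper bound, the pilot has squared error $O(s+\log p)$. The remaining bias of each statistic $T_{\sigma\sigma'}$ is then at most $C\|B_g'\|_\Theta\sqrt{s+\log p}$, whatever the leverages. Analyticity converts a bound on $B_g$ into one on $B_g'$.

For the lower bound, duality gives two priors with different means and nearly equal response distributions. We use $s-1$ active predictors to give about $s$ observations their own natural parameters, and arrange these observations in $J$ blocks. One block draws from the second prior, and the last active predictor is a contrast in that block. Recovering the support requires finding the block, which produces the factor $\log J$. The remaining work is to evaluate $R$.

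\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item (Fano.) If $j^*$ is uniform on $J\ge2$ values and the data have law $\PP_{j^*}$, then any guess of $j^*$ is correct with probability at most $\{\max_j\KL(\PP_j\|\PP_0)+\log2\}/\log J$, for any law $\PP_0$.
\item The unit ball of a $d$-dimensional normed space contains a set of at most $5^d$ points on which every linear functional attains at least half of its maximum over the ball.
\item \cite{BDDW} If $n'\ge Cs\log p$, some $n'\times p$ matrix with entries $\pm1/\sqrt{n'}$ satisfies (C3).
\item (Two-constants theorem \cite[Section 4.3]{Ran}.) Let $\Omega\subset\mathbb C$ be a bounded convex domain, $I\subset\Omega$ a nondegenerate closed segment, and $K\subset\Omega$ compact. There is $\omega\in(0,1]$ with the following property. If $F$ is holomorphic, $|F|\le M$ on $\Omega$, and $|F|\le\epsilon\le M$ on $I$, then $|F|\le\epsilon^\omega M^{1-\omega}$ on $K$.
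\end{enumerate}

Under (C1) or (C2), $b''\asymp1$ on $\Theta$, so $\KL(P_\theta\|P_{\theta'})\le C(\theta-\theta')^2$ there. Under (C1), the inequality $e^{\theta y}\le e^{\theta_-y}+e^{\theta_+y}$ gives $dP_\theta/dQ\le C$ for $\theta\in\Theta$.

By definition, $R(t)$ is nondecreasing and $R(t)/t$ is nonincreasing. A constant $g$ gives $R(t)\le r^2t$. Also
\[
\sd_Q(g)\ge|\E_{\theta_+}g-\E_{\theta_-}g|/2\ge r-\|B_g\|_\Theta,
\]
so $R(t)\ge r^2$ for $t\ge1$. Write $\|g\|_Q$ for the $L^2(Q)$ norm, which is at most $\sd_Q(g)+\|B_g\|_\Theta+C$. For $t\ge1$ we may therefore fix a near-minimizer $g_t$ with
\begin{equation}\label{eq:gt}
1+\|g_t\|_Q\le C\sqrt{R(t)},\qquad \|B_{g_t}\|_\Theta\le2\sqrt{R(t)/t}.
\end{equation}

For $g\in L^2(Q)$ and complex $z$, put
\[
G_g(z)=\int\{g(y)-z\}e^{zy}\,\nu(dy).
\]
On $\Theta$ we have $G_g=e^bB_g$. If $\theta$ is the point of $\Theta$ nearest to $x\in\R$, the Cauchy--Schwarz inequality gives
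\[
\Big(\int|g|e^{xy}d\nu\Big)^2\le e^{b(\theta)+b(2x-\theta)}\,\E_\theta g^2 .
\]
Hence $G_g$ is holomorphic on a fixed open vertical strip containing $\Theta$, and there
\begin{equation}\label{eq:G}
|G_g(z)|\le C(\|g\|_Q+|z|).
\end{equation}

\subsection{The Upper Bound in Theorem~\ref{thm:general}}

Let $\sigma^*=\mathrm{sign}(\beta^*)$. At most $(2p)^k$ patterns $\sigma$ have $\|\sigma-\sigma^*\|_0=k$. By (C3), each satisfies
\begin{equation}\label{eq:sep}
\mathrm{dist}(K_\sigma,K_{\sigma^*})^2\ge(1-\kappa)\lambda k .
\end{equation}

\begin{lemma}\label{lem:pilot}
If $\lambda\ge C\log p$, then $\|\hat\bt-\bt^*\|^2\le C(s+\log p)$ with probability at least $1-p^{-2}$.
\end{lemma}

\begin{proof}
For a pattern $\sigma$ at Hamming distance $k\ge0$ from $\sigma^*$, put $\rho_k^2=s+(k+1)\log p$. Let $U_\sigma$ consist of the vectors $w$ in the span of the columns used by $\sigma$ or $\sigma^*$ that satisfy $\|w\|\le\rho_k$ and $\|w\|_\infty\le2r$. This is the unit ball of a norm in dimension at most $2s$.

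Since $b''$ is bounded on a neighborhood of $\Theta$, there is a constant $u>0$ with $\E\exp(uw^\top W)\le\exp(C\rho_k^2)$ for $w\in U_\sigma$. After enlarging $C$, we get $\PP(w^\top W>C\rho_k^2)\le e^{-5\rho_k^2}$. By (F2), the bound $\sup_{U_\sigma}w^\top W\le C\rho_k^2$ holds for all $\sigma$, except with probability
\[
\sum_{k\ge0}(2p)^k5^{2s}e^{-5\rho_k^2}\le p^{-2}.
\]
Suppose it holds, let $\hat\bt\in K_\sigma$, and put $w=\hat\bt-\bt^*$. Then $w/\max(1,\|w\|/\rho_k)\in U_\sigma$. Optimality of $\hat\bt$ and strong convexity give
\[
c\|w\|^2\le w^\top W\le C\rho_k\max(\rho_k,\|w\|).
\]
So $\|w\|^2\le C\{s+(k+1)\log p\}$. By \eqref{eq:sep}, the term $Ck\log p$ is at most $\|w\|^2/2$ once $\lambda$ is a large multiple of $\log p$.
\end{proof}

If $\lambda\ge C(s+\log p)$, Lemma~\ref{lem:pilot} and \eqref{eq:sep} show that the pilot already has the correct pattern. This proves one of the two upper bounds.

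For the other, we analyze the selector of Section~\ref{sec:selector}. The function $\psi$ is odd and satisfies $e^{\psi(x)}\le1+x+x^2/2$. For a fixed unit vector $v$, independence therefore gives
\[
\E\exp\Big[-\sum_i\psi\{\eta_kv_ig(y_i)\}\Big]\le\exp\Big\{-\eta_k\sum_iv_i\E g(y_i)+\eta_k^2\Gamma/2\Big\}.
\]
By Markov's inequality, except with probability $p^{-3k}$,
\[
\frac1{\eta_k}\sum_i\psi\{\eta_kv_ig(y_i)\}\ge v^\top\bt^*+\sum_iv_iB_g(\theta_i^*)-\sqrt{6\Gamma k\log p}.
\]
Apply this to each pair $(\sigma^*,\sigma)$. The nearest-point property gives $v^\top\bt^*\ge v^\top\bm a$. A union bound, Lemma~\ref{lem:pilot} and \eqref{eq:sep} show that, with probability at least $1-1/p$, all $\sigma\ne\sigma^*$ satisfy
\[
T_{\sigma^*\sigma}\ge\tfrac12\sqrt{(1-\kappa)\lambda k}-\sqrt{6\Gamma k\log p}-C\|B_g'\|_\Theta\sqrt{s+\log p}.
\]
The last term comes from the Cauchy--Schwarz inequality, so the pilot need not be independent of the data. The selector thus succeeds when
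\begin{equation}\label{eq:suff}
\lambda\ge C\{\Gamma\log p+\|B_g'\|_\Theta^2(s+\log p)\}.
\end{equation}

It remains to bound $B_g'$. The function $\int e^{zy}d\nu$ has no zeros near $\Theta$. By \eqref{eq:G}, $B_g$ extends holomorphically to a fixed Bernstein ellipse around $\Theta$, with parameter $\varrho>1$, and is bounded there by $M=C(1+\|g\|_Q)$. Its $k$th Chebyshev coefficient is at most $2M\varrho^{-k}$ in absolute value. Markov's polynomial inequality states that $\|P'\|_\Theta\le m^2\|P\|_\Theta/r$ for $P$ of degree $m$. Apply it to the degree-$m$ truncation of the Chebyshev series, and then to each later term. This gives
\[
\|B_g'\|_\Theta\le Cm^2(\|B_g\|_\Theta+M\varrho^{-m}).
\]
Take $t=s\log^3s$, $g=g_t$ and $m=\lceil\log t/\log\varrho\rceil$. By \eqref{eq:gt}, we have $\Gamma\le CR(t)$ and $\|B_g'\|_\Theta^2\le CR(t)(\log s)/s$. So \eqref{eq:suff} holds when $\lambda\ge CR(t)\log p$. \qed

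\subsection{The Lower Bound in Theorem~\ref{thm:general}}\label{sec:lower}

Fix a nonzero point $\theta_\circ$ in the interior of $\Theta$.

\paragraph{The designs.}
Let $V\subset\R^n$ be a subspace of dimension $s-1$ containing the all-ones vector $\one$. Let $v_1,\dots,v_J$, with $0\le J\le s$, be orthonormal and orthogonal to $V$. Suppose these vectors and all vectors in $V$ are constant on the last $\lfloor n/2\rfloor$ rows. By a rotation within $V$, choose an orthonormal basis $u_1,\dots,u_{s-1}$ with
\begin{equation}\label{eq:basis}
u_k^\top\one=\sqrt{n/(s-1)}\quad\text{for all }k .
\end{equation}
The columns of $Z$ are the $u_k$, the $v_j$, and $p-s+1-J$ \emph{filler} columns. A filler has the form $(0,w,-w)/\sqrt2$, where $w$ runs through distinct columns of the matrix in (F3) with $n'=\lfloor n/4\rfloor$.

The fillers are orthogonal to the other columns, so (C3) holds. Their entries are at most $2/\sqrt n$ in absolute value. If $p\le n$ and no filler is active, we may replace the fillers by an orthonormal completion, which gives $X^\top X=nI$.

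\paragraph{The term $\log p$.}
This argument works under (C1) or (C2). Take $J=0$ and $V=\mathrm{span}(\one,e_1,\dots,e_{s-2})$. Let $\lambda=c\log p$ and $\bt^*=\theta_\circ\one+\sqrt\lambda Z_j$, where $Z_j$ is one of at least $p/2$ fillers. By (C4) and \eqref{eq:basis}, the coefficient vector lies in $\cB(X,\lambda)$. Each law is within divergence $C\lambda$ of $P_{\theta_\circ}^{\otimes n}$. For small $c$, (F1) gives
\begin{equation}\label{eq:logp}
\lambda^*\ge c\log p .
\end{equation}

\paragraph{From two priors to a regression problem.}

\begin{lemma}\label{lem:embed}
Let $\pi_0,\pi_1$ be probability measures on $\Theta$ whose means differ by $\delta>0$, and put $\chi^2=\chi^2(P_{\pi_1}\|P_{\pi_0})$. Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item (C1) holds and $M=4r^2$;
\item (C2) holds, $\chi^2=0$, and $M$ is a constant bounding $\int(\theta-\theta_\circ)^2d\pi_l$ for $l=0,1$.
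\end{enumerate}
Let $N\ge1$ and $J\ge2$ be integers with $NJ\le s-2$ and $N\delta^2\ge10M$. Then there is a design, orthogonal if $p\le n$, on which every selector satisfies
\[
\inf_{\beta^*\in\cB(X,N\delta^2/8)}\PP(\hat\cA=\cA^*)\le C_1\frac{1+N\chi^2}{\log J},
\]
where $C_1$ is a constant.
\end{lemma}

\begin{proof}
\emph{Construction.} Among the first $2s$ rows, choose disjoint sets $H_1,L_1,\dots,H_J,L_J$, each of size $N$. Call $H_j\cup L_j$ block $j$, and put
\[
v_j=(\one_{H_j}-\one_{L_j})/\sqrt{2N}.
\]
Let $V_j$ consist of the vectors supported on block $j$ whose entries on $L_j$ all equal their average on $H_j$. It has dimension $N$ and is orthogonal to $v_j$. Let $V$ be spanned by $\one$, the $V_j$, and $s-2-NJ$ coordinate vectors on unused rows among the first $2s$. Use the design described above.

Let $m_0$ be the mean of $\pi_0$. Draw $j^*$ uniformly, and then draw $\bt^*$ as follows, independently across blocks.
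\begin{itemize}
\item For $j\ne j^*$, the entries on $H_j$ are i.i.d.\ from $\pi_0$, and those on $L_j$ equal their average.
\item The entries on $H_{j^*}$ are i.i.d.\ from $\pi_1$, and those on $L_{j^*}$ equal $m_0$.
\item All other entries equal $\theta_\circ$.
\end{itemize}
Then $\bt^*\in\Theta^n\cap(V\oplus\R v_{j^*})$.

\emph{Signal strength.} We have $v_{j^*}^\top\bt^*=\sqrt{N/2}\,(\bar\theta-m_0)$, where $\bar\theta$ is the average on $H_{j^*}$. By Chebyshev's inequality, its square is at least $N\delta^2/8$, except with probability $4M/(N\delta^2)\le0.4$.

By Jensen's inequality, $\E\|\bt^*-\theta_\circ\one\|^2\le2sM$. With probability at least $0.9$, \eqref{eq:basis} and (C4) therefore give, for all $k$,
\[
|u_k^\top\bt^*|\ge|\theta_\circ|\sqrt{n/s}-\sqrt{20sM}\ge\sqrt{sM}.
\]
Since $\delta^2\le4M$, we have $sM\ge N\delta^2/8$. So with probability at least $1/2$, the coefficient vector belongs to $\cB(X,N\delta^2/8)$ and its support determines $j^*$. The infimum in the lemma is thus at most twice the best probability of guessing $j^*$.

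\emph{Information.} Let $F_1$ be the law of the responses in block $j^*$, and $F_0$ their law in another block. In (F1), take the reference law under which every block has law $F_0$. It suffices to show that $\KL(F_1\|F_0)\le C(1+N\chi^2)$.

We have $F_1=P_{\pi_1}^{\otimes N}\otimes P_{m_0}^{\otimes N}$. Under $F_0$, the responses on $H_j$ have law $P_{\pi_0}^{\otimes N}$. Given these responses, those on $L_j$ follow a mixture of the laws $P_{\bar\theta'}^{\otimes N}$. Here $\bar\theta'$ is the average of independent draws $\theta_i'$ from the posteriors $\pi_0(\cdot\mid y_i)$. The chain rule and convexity of the divergence give
\[
\KL(F_1\|F_0)\le N\chi^2+CN\,\E(\bar\theta'-m_0)^2,
\]
where now $y_i\sim P_{\pi_1}$, so that the $\theta_i'$ are i.i.d.\ with some law $\pi'$.

The posterior kernel sends $P_{\pi_0}$ to $\pi_0$ and $P_{\pi_1}$ to $\pi'$. By data processing, $\chi^2(\pi'\|\pi_0)\le\chi^2$. Hence $(\E\theta_i'-m_0)^2\le M\chi^2$. The variance of $\pi'$ is at most $M$: in case (a) it is supported on $\Theta$, and in case (b) it equals $\pi_0$. Thus $N\,\E(\bar\theta'-m_0)^2\le M(1+N\chi^2)$.
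\end{proof}

The next lemma is a form of the duality in \cite{DL,PW}.

\begin{lemma}\label{lem:dual}
Under (C1), for every $t>0$ there are priors $\pi_0,\pi_1$ on $\Theta$ with $\delta^2=R(t)/t$ and $\chi^2\le2/t$.
\end{lemma}

\begin{proof}
On $C(\Theta)$, consider the seminorm
\[
\|h\|_*=\inf_g\Big\{\sd_Q(g)+\sqrt t\sup_{\theta\in\Theta}|\E_\theta g-h(\theta)|\Big\}.
\]
By the Hahn--Banach theorem, some linear functional $\Delta$ satisfies $|\Delta(h)|\le\|h\|_*$ and takes the value $\sqrt{R(t)}$ at $h(\theta)=\theta$.

Taking $g=0$ shows that $\Delta$ is a signed measure with $|\Delta|(\Theta)\le\sqrt t$. Taking $h(\theta)=\E_\theta g$ gives $|\int g\,dP_\Delta|\le\sd_Q(g)$. Hence $\Delta(\Theta)=0$ and $\|dP_\Delta/dQ\|_Q\le1$.

The measures $\Delta_+/\sqrt t$ and $\Delta_-/\sqrt t$ have a common mass $w\le1/2$. Add mass $(1-w)/2$ at each endpoint of $\Theta$ to obtain $\pi_1$ and $\pi_0$. Their means differ by $\sqrt{R(t)/t}$. Finally, $P_{\pi_1}-P_{\pi_0}=P_\Delta/\sqrt t$ and $P_{\pi_0}\ge Q/2$, so $\chi^2\le2/t$.
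\end{proof}

Choose an integer $J_0\ge2$ and $\eta\in(0,1/2]$ with $C_1/\log J_0+2C_1\eta<1/2$. Given $t\in[1,s]$, set
\[
J=J_0\big\lceil\sqrt{s/t}\,\big\rceil,\qquad N=\lfloor(s-2)/J\rfloor,\qquad t'=\frac N{\eta\log J}.
\]
Since $s$ is large, $N\ge s/(2J)$. Thus $t'\ge s/J^2\ge t/(4J_0^2)$, and $R(t')\ge cR(t)$. The priors of Lemma~\ref{lem:dual} at $t'$ satisfy
\[
N\chi^2\le2\eta\log J,\qquad N\delta^2=\eta R(t')\log J\ge cR(t)\log(es/t).
\]
If $N\delta^2\ge10M$, Lemma~\ref{lem:embed} gives $\lambda^*\ge N\delta^2/8$. Otherwise $R(t)\log(es/t)\le C$, and \eqref{eq:logp} gives the required bound. \qed

\subsection{Proof of Theorem~\ref{thm:fisher}}

If (ii) holds, then $R$ is bounded, and Theorem~\ref{thm:general} gives (i). If $R$ is unbounded, the choice $t=\sqrt s$ gives $\lambda^*/\log p\ge c\alpha R(\sqrt s)\to\infty$ for $s\ge p^\alpha$, so (i) fails. If $R$ is bounded, then by \eqref{eq:gt} the functions $g_t$ converge weakly in $L^2(Q)$ along some sequence $t\to\infty$. Since $dP_\theta/dQ$ is bounded and $B_{g_t}\to0$, the limit satisfies (ii). This proves the equivalence of (i) and (ii), and the last assertion.

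Assume (iii) and put $g=-f'/f$, which belongs to $L^2(Q)$. The density $f_\theta$ of $P_\theta$ satisfies $f_\theta'=(\theta-g)f_\theta$ almost everywhere. Both $f_\theta$ and $f_\theta'$ are integrable, so $\int f_\theta'=0$. This is (ii). The identity is classical \cite{Hud}.

Assume (ii). Then $G_g$ vanishes on $\Theta$, and hence on its whole strip. Evaluating at $\theta+iu$ gives
\[
\int e^{iuy}(\theta-g)\,dP_\theta=-iu\int e^{iuy}\,dP_\theta\qquad(u\in\R).
\]
So the distributional derivative of $P_\theta$ is the finite measure $(\theta-g)P_\theta$. It follows that $P_\theta$ has a density $f_\theta$ of bounded variation. Its derivative $(\theta-g)f_\theta$ is then an integrable function, so $f_\theta$ has an absolutely continuous version. Undoing the exponential tilt gives $f'=-gf$, which proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

Polynomial approximation and complex interpolation are familiar tools for such calculations; compare \cite{WY,PW}.

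For the gamma and Poisson families, $P_{\theta_+}/2\le Q\le CP_{\theta_+}$. Moreover,
\[
\frac{dP_\theta}{dP_{\theta_+}}(y)=\sum_{k\ge0}\phi_k(y)z^k\quad\text{in }L^2(P_{\theta_+}),
\]
where the $\phi_k$ are orthogonal polynomials with squared norms $w_k$. These are the Laguerre and Charlier generating functions \cite{Sze}. The variable $z=z(\theta)$ and the $w_k$ are specified below. With $c_k=\E_{\theta_+}(g\phi_k)$, Bessel's inequality gives
\begin{equation}\label{eq:series}
\E_\theta g=\sum_kc_kz^k,\qquad \E_{\theta_+}g^2\ge\sum_kc_k^2/w_k .
\end{equation}
Every finite sequence $(c_k)$ is realized, with equality, by $g=\sum_kc_k\phi_k/w_k$.

\paragraph{(i) Gamma.}
Here $\nu(dy)=y^{a-1}dy$ on $(0,\infty)$. Rescale $y$ so that $\theta_+=-1$. Then
\[
z=1+1/\theta\in[0,z_1],\qquad \theta=-\sum_{k\ge0}z^k,\qquad w_k=\binom{k+a-1}{k}\asymp(k+1)^{a-1},
\]
with $0<z_1<1$. We claim that, for large $t$,
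\begin{equation}\label{eq:Rgamma}
R(t)\asymp\sum_{1\le k\le\log t}k^{1-a}.
\end{equation}
Take $c_k=-1$ for $k\le C\log t$ and $c_k=0$ otherwise. The bias is at most $t^{-1/2}$, which proves the upper bound. In particular, $R(t)\le C\log^2t$.

For the lower bound, let $c_k$ be the coefficients of $g_t$, and put $F(z)=\sum_k(c_k+1)z^k$. By \eqref{eq:gt} and \eqref{eq:series}, we have $|F|\le C\log t$ on the disc $|z|<(1+z_1)/2$, and $|F|\le Ct^{-1/2}\log t$ on $[0,z_1]$. By (F4) and Cauchy's estimate on $|z|=z_1$,
\[
|c_k+1|\le Cz_1^{-k}t^{-\omega/2}\log t .
\]
Thus $|c_k|\ge1/2$ for $k\le c\log t$. Now \eqref{eq:gt} and \eqref{eq:series} give $R(t)\ge c\sum_{k\le c\log t}1/w_k$, which proves \eqref{eq:Rgamma}.

Theorem~\ref{thm:general} places $\lambda^*$ between $cR(\sqrt s)\log s$ and $CR(s\log^3s)\log p$. Both have the stated order.

\paragraph{(ii) Poisson.}
Here $z=e^\theta-e^{\theta_+}$ and $w_k=e^{-k\theta_+}/k!$. Put $q=\tanh(r/2)$. For a suitable $A>0$ we can write $e^\theta=A(1+q^2+2qx)$, where $x$ ranges over $[-1,1]$. In terms of the Chebyshev polynomials $T_k$,
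\[
\theta=\log A+2\sum_{k\ge1}(-1)^{k+1}q^kT_k(x)/k .
\]
Let $L=\log t/\log\log t$ and fix $\epsilon\in(0,1)$.

Truncate the series at degree $K=\lfloor(1-\epsilon)L\rfloor$. The error is at most $Cq^K$, and the coefficients in $z$ are at most $C^K$ in absolute value. By \eqref{eq:series},
\[
R(t)\le C^KK!+Ctq^{2K}.
\]
The first term is $t^{1-\epsilon+o(1)}$ and the second is $t^{1-o(1)}$, so the second dominates.

Conversely, let $K=\lceil(1+\epsilon)L\rceil$. Every polynomial of degree $K$ in $x$ differs from $\theta$ somewhere by at least $q^{K+1}/(K+1)=t^{-o(1)}$, because a Chebyshev coefficient is at most twice the supremum norm. The coefficients of $g_t$ satisfy $|c_k|\le C\sqrt{tw_k}$. So the terms of $\E_\theta g_t$ beyond degree $K$ contribute at most $\sqrt t\,C^K/\sqrt{K!}=t^{-\epsilon/2+o(1)}$. Hence $\|B_{g_t}\|_\Theta\ge q^{K+1}/(2K+2)$ for large $t$, and \eqref{eq:gt} gives $R(t)\ge ctq^{2K}/K^2$.

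As $\epsilon$ is arbitrary, $R(t)=tq^{(2+o(1))L}$. The logarithmic factors in Theorem~\ref{thm:general} are absorbed in the $o(1)$ term.

\paragraph{(iii) Integer-valued families.}
For every $g\in L^2(Q)$,
\[
G_g(\theta_\circ+2\pi i)-G_g(\theta_\circ)=-2\pi i\,e^{b(\theta_\circ)} .
\]
Take $g=g_t$. By \eqref{eq:gt} and \eqref{eq:G}, $|G_g|\le C\sqrt{R(t)}$ on the rectangle $\theta_-<\operatorname{Re}z<\theta_+$, $|\operatorname{Im}z|<7$. Also $|G_g|\le C\sqrt{R(t)/t}$ on $\Theta$. Applying (F4) at the two points gives $1\le C\sqrt{R(t)}\,t^{-\omega/2}$. Hence $\lambda^*\ge cR(s)\ge cs^\omega$.

\paragraph{(iv) Finite support.}
The functions $\theta\mapsto\E_\theta g$ form a finite-dimensional, hence closed, subspace of $C(\Theta)$. By Theorem~\ref{thm:fisher}, it does not contain the identity. So $\inf_g\|B_g\|_\Theta>0$ and $R(s)\ge cs$. Theorem~\ref{thm:general} completes the proof. \qed

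\subsection{Proof of Theorem~\ref{thm:splice}}

Write $\ell(\gamma)=l_n(\gamma/\sqrt n)$. This rescaling does not change the sacrifices. In $2s$-sparse directions, the curvature of $\ell$ lies between $\mu=c_0(1-\kappa)$ and $\Lambda=(1+\kappa)/c_0$. The diagonal entries of its Hessian lie in $[c_0,1/c_0]$.

Let $\hat\gamma$ be the fit on $\cA$, and let $d=\nabla\ell(\hat\gamma)$, so that $d_\cA=0$. The splice of size one removes an index $i$ and adds an index $j$ with
\[
|\hat\gamma_i|\le c_0^{-1}\min_{k\in\cA}|\hat\gamma_k|,\qquad |d_j|\ge c_0\|d\|_\infty .
\]
Evaluating $\ell$ at $\hat\gamma-\hat\gamma_ie_i-d_je_j/\Lambda$ shows that this splice lowers the loss by at least
\begin{equation}\label{eq:gain}
\frac{c_0^2}{2\Lambda}\|d\|_\infty^2-\frac{\Lambda}{2c_0^2}\min_{k\in\cA}\hat\gamma_k^2 .
\end{equation}
This estimate and its use in (i) adapt the one-swap analysis of \cite{JTD,AS}.

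\paragraph{(i)}
By assumption, there is $\epsilon>0$ with $2c_0^2(\mu-\epsilon)>\Lambda$. For $\cA\ne\cA^*$, put
\[
S=\cA^*\setminus\cA,\qquad S'=\cA\setminus\cA^*,\qquad m=|S|=|S'|,\qquad h=\gamma^*-\hat\gamma .
\]
Then $\|h\|^2\ge m\lambda$. For each $m$ there are at most $p^m$ sets $\cA\cup\cA^*$. By sub-Gaussianity, (F2) and a union bound, with probability at least $1-1/p$ all of them satisfy
\[
\|Z_{\cA\cup\cA^*}^\top W\|^2\le C(s+m\log p)\le\epsilon^2m\lambda\le\epsilon^2\|h\|^2 .
\]
On this event, strong convexity gives
\[
\mu\|h\|^2\le\{\nabla\ell(\gamma^*)-d\}^\top h\le\epsilon\|h\|^2+\|d_S\|\,\|h_S\| .
\]
Now $\|h\|^2\ge\|h_S\|^2+\|\hat\gamma_{S'}\|^2$ and $\|h_S\|^2\ge m\lambda$. Therefore $\|d_S\|\ge(\mu-\epsilon)\max(\sqrt{m\lambda},2\|\hat\gamma_{S'}\|)$, and
\[
\|d\|_\infty\ge(\mu-\epsilon)\max\Big(\sqrt\lambda,\ 2\min_{k\in\cA}|\hat\gamma_k|\Big).
\]
By the choice of $\epsilon$, the quantity \eqref{eq:gain} is at least a positive constant times $\lambda$, so it exceeds $\tau$. The algorithm cannot stop at any $\cA\ne\cA^*$. It does stop, because the loss strictly decreases and there are finitely many active sets.

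\paragraph{(ii)}
We use the Neyman--Scott bias \cite{NS}. Since $b$ is analytic and not quadratic, the given interval contains a point $\theta_\circ\ne0$ with $b'''(\theta_\circ)\ne0$. The function $\varphi=(b')^{-1}$ has a bounded continuous second derivative. For the mean $\bar y_m$ of $m$ draws from $P_{\theta_\circ}$, Taylor's theorem and uniform integrability give
\[
m\{\E\varphi(\bar y_m)-\theta_\circ\}\to-\frac{b'''(\theta_\circ)}{2b''(\theta_\circ)^2}\ne0 .
\]
Fix $m$ with $\eta:=\E\varphi(\bar y_m)-\theta_\circ\ne0$.

Put $N=s-2$. In the first half of the rows, let $H$ be a union of $N$ cells of $m$ rows each, and let $L$ be $mN$ further rows. Let $D$ contain all remaining rows. Put $v=(\one_H-\one_L)/\sqrt{2mN}$. Let $V$ consist of the vectors that are orthogonal to $v$ and constant on each cell, on $L$, and on $D$. It has dimension $s-1$ and contains $\one$.

Use the design of Section~\ref{sec:lower} with $J=1$ and $v_1=v$. Set $\bt^*=\theta_\circ\one+\sqrt\lambda Z_j$ for a filler $Z_j$. By (C4) and \eqref{eq:basis}, $\beta^*\in\cB(X,\lambda)$, and the entries of $\bt^*$ tend uniformly to $\theta_\circ$.

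Let $\hat\gamma$ be the fit on $\cA^*$. Its restriction to $D$ is a separate two-parameter fit on the orthogonal vectors $\one_D$ and $Z_j$. Strong convexity gives $\hat\gamma_j=\sqrt\lambda+O_\PP(1)$.

Let $\tilde\gamma$ be the fit after adding the column $v$. On each cell and on $L$, its fitted natural parameter is $\varphi$ of the mean response. By the law of large numbers, $\tilde\gamma_v=\sqrt{mN/2}\,\{\eta+o_\PP(1)\}$. The columns involved are orthonormal, so $c_0\|\tilde\gamma-\hat\gamma\|^2\le-d_v\tilde\gamma_v$. Hence $|d_v|\ge c_0|\tilde\gamma_v|$.

At $\cA=\cA^*$, the quantity \eqref{eq:gain} is therefore at least
\[
\frac{c_0^4m\eta^2}{4\Lambda}\,s-\frac{\Lambda}{2c_0^2}\,\lambda-o_\PP(s).
\]
For $\lambda=cs$ with $c$ small, this exceeds $\lambda\ge\tau$ with probability tending to one. Then splicing cannot stop at $\cA^*$, and $\cA^*$ does not solve \eqref{eq:bss}.

\paragraph{(iii)}
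We construct two priors with different means and identical response distributions. The construction adapts Stieltjes' example of an indeterminate moment problem \cite{Sti}. Put $A=1/c_0$ and, for $u\in\R$,
\[
h_u(\theta)=e^{-A(\theta-u)^2}\sin\{2\pi A(\theta-u)\},\qquad \Delta_u(d\theta)=e^{b(\theta)}h_u(\theta)\,d\theta .
\]
Since $b''\le A$, the measure $|\Delta_u|$ has Gaussian tails. A Gaussian integral gives, for real $x$,
\begin{equation}\label{eq:stieltjes}
\int e^{x\theta}h_u(\theta)\,d\theta=\sqrt{\pi/A}\;e^{-\pi^2A}\,e^{xu+x^2/(4A)}\sin(\pi x).
\end{equation}
This vanishes at every integer. Hence $P_{\Delta_u}=0$, and in particular $\Delta_u(\R)=0$. Expanding $e^{b(\theta)}=\sum_k\nu(\{k\})e^{k\theta}$ and differentiating \eqref{eq:stieltjes} in $x$ gives
\[
\int\theta\,d\Delta_u=\pi\sqrt{\pi/A}\;e^{-\pi^2A}\sum_{k\in\mathbb Z}(-1)^k\nu(\{k\})\,e^{k^2/(4A)}e^{ku}.
\]
By Fubini's theorem, the series converges absolutely for every $u$. It is a nonzero Laurent series in $e^u$, so it is nonzero at some real $u$. Fix such a $u$, and normalize the positive and negative parts of $\Delta_u$ to obtain $\pi_1$ and $\pi_0$. These priors depend only on the family. They have finite second moments, $\delta>0$ and $\chi^2=0$.

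Apply Lemma~\ref{lem:embed}(b) with $N=\lfloor(s-2)/J\rfloor$. A large constant $J$ gives $\lambda^*\ge cs$, and \eqref{eq:logp} supplies the term $\log p$. If $\lambda=o(s)$, let $J\to\infty$ so slowly that $N\to\infty$ and $N\delta^2/8\ge\lambda$. The worst-case success probability is then at most $C_1/\log J\to0$. \qed

\section{Conclusion and Discussion}\label{sec:disc}

Bounds on the variance function and on the sparse eigenvalues do not determine the signal strength needed for support recovery. The deciding quantity is how well the natural parameter can be estimated with little bias from one response. The dependence on $s$ in the condition of \cite{Zhu} is unavoidable for integer-valued responses. For non-Gaussian responses with finite Fisher information for location, it is a cost of selecting by maximum likelihood, and a transform of the response removes it.

Our lower bounds are worst-case over designs. The hard designs contain rows of high leverage. They violate the bounded-entry Assumption (A8), which \cite{Zhu} adds in order to select $s$ adaptively. We make no claim about the threshold under that assumption or for typical random designs.

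Two questions remain open. The bounds in Theorem~\ref{thm:general} can differ by logarithmic factors, and we do not know whether the lower bound is always sharp up to constants. We also do not know whether the rates of the selector in Section~\ref{sec:selector} can be attained in polynomial time on every design satisfying (C3).

\end{document}
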